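\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[numbers]{natbib}

\newcommand{\F}{\mathcal{F}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Fup}{\mathcal{F}^{\mathrm{up}}}
\newcommand{\Fenv}{\mathcal{F}^{\mathrm{env}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\title{Non-Monotone Up-Concavity: Nearly Tight Approximation Coefficients and a Separation from DR-Submodularity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A function is up-concave if it is concave along nonnegative directions. This condition is widely used as a substitute for DR-submodularity, and in several settings the two classes have the same optimal approximation coefficient. We show that they differ for non-monotone maximization over down-closed convex sets. DR-submodular functions admit coefficients above $0.4$, but no algorithm with subexponentially many value and gradient queries achieves $0.3769$ for up-concave functions. This holds under a single cardinality constraint, even if the algorithm may violate it by any constant factor. We also give an upper-linearization with coefficient $0.3684>1/e$ for all nonnegative up-concave functions, so the optimal coefficient is determined to within $0.009$, offline and online. Our hard instances are lower envelopes of DR-submodular functions, a subclass that contains smoothed robust objectives and sums of DR-submodular and concave functions. For this subclass we achieve $0.3723$, and $0.3765$ if the constraint is relaxed by a factor of $1.3$.
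\end{abstract}

\section{Introduction}

Worst-case, risk-averse and regularized versions of submodular maximization lead to continuous objectives that are not DR-submodular but remain concave along nonnegative directions~\cite{wilder-eq,wilder-risk,mitra}. Such functions are called \emph{up-concave}. We study $\max_{x\in\K}f(x)$, where $f$ is nonnegative and up-concave on $[0,1]^d$ and $\K$ is convex and down-closed. The question is the largest \emph{approximation coefficient} $\alpha$ for which polynomially many queries yield a point of value $\alpha\max_\K f$, up to a small additive error.

Pedramfar and Aggarwal~\cite{pa24} showed that several classes of up-concave functions are \emph{upper-linearizable}, which reduces their offline and online maximization to online linear optimization. Their coefficients are $1-1/e$ for monotone functions on convex sets that contain the origin, and $1/4$ for non-monotone functions on such sets. Both are optimal already for DR-submodular functions~\cite{vondrak,mualem}. In later work~\cite{pa26} they weakened the curvature condition for monotone functions, and asked for broad classes with good coefficients and for matching hardness results.

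The non-monotone problem on down-closed sets has remained open. The $1/e$ analysis of measured continuous greedy~\cite{fns,bian} uses only up-concavity. For DR-submodular functions, this coefficient has been raised to $0.401$~\cite{bf24} and beyond (Appendix~\ref{apx:related}). To our knowledge, nothing above $1/e$ was known for up-concave functions, and the only hardness bound, about $0.47$~\cite{ogv,fk,al-geometry}, was inherited from DR-submodular functions. It was therefore possible that up-concavity accounts for the whole theory. We show that it accounts for almost none of the gain over $1/e$.

Our contributions are the following; Table~\ref{tab} collects the numbers.
\begin{itemize}[leftmargin=*,itemsep=2pt]
\item \textbf{A separation from DR-submodularity.} Any coefficient larger than
\[
\alpha_0:=\tfrac{16}{27}\,e^{-391/864}=0.37689\ldots
\]
requires $e^{\Omega(d)}$ value and gradient queries (Theorem~\ref{thm:hard}). The bound holds for smooth functions, under a cardinality constraint, and with any constant-factor violation of that constraint.

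\item \textbf{Upper-linearization beyond $1/e$.} All nonnegative up-concave functions are upper-linearizable over down-closed sets with coefficient $0.3684$ (Theorem~\ref{thm:lin}). Thus $1/e$ is not optimal, although it is within $2.5\%$ of optimal.

\item \textbf{Sharper bounds for envelopes.} The hard instances belong to the class of \emph{DR-envelopes} (Section~\ref{sec:class}). For this class the upper and lower bounds differ by less than $0.005$, and by less than $0.0004$ when the constraint is relaxed by a constant factor of at least $1.3$.

\item \textbf{Offline and online algorithms.} Each coefficient is attained online with $O(\sqrt T)$ regret and one stochastic gradient per round, and offline with $O(\epsilon^{-2})$ stochastic gradients (Theorem~\ref{thm:regret}).
\end{itemize}
We do not determine the exact optimal coefficient in any of these settings.

\begin{table}[t]
\centering
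\begin{tabular}{lcc}
\toprule
Class & Achievable & Hardness\\
\midrule
DR-submodular, prior work & at least $0.401$ & about $0.47$\\
Up-concave, prior work & $1/e=0.3678\ldots$ & about $0.47$\\
\midrule
Up-concave & $0.3684$ & $0.3769$\\
DR-envelopes & $0.3723$ & $0.3769$\\
DR-envelopes, constraint relaxed by a constant $\beta\ge1.3$ & $0.3765$ & $0.3769$\\
\bottomrule
\end{tabular}
\caption{Coefficients for non-monotone maximization over down-closed convex sets.}\label{tab}
\end{table}

\section{Background and Notation}

Products, quotients, exponentials and inequalities of vectors are coordinate-wise, $\one$ is the all-ones vector, and $\|\cdot\|$ is the Euclidean norm. The set $\K\subseteq[0,1]^d$ is nonempty, compact, convex and \emph{down-closed}: if $0\le y\le x$ and $x\in\K$, then $y\in\K$. For $\beta\ge1$ we put $\K^\beta=\beta\K\cap[0,1]^d$.

In the online problem, an oblivious adversary fixes functions $f_1,\dots,f_T$. In round $j$ the agent plays a point $u_j$ and may then query $f_j$. Its $\alpha$-regret is
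\[
\alpha\max_{y\in\K}\sum_{j=1}^T f_j(y)-\mathbb E\sum_{j=1}^T f_j(u_j).
\]
A stochastic gradient oracle bounded by $B$ returns a vector of norm at most $B$ whose mean, given the history and the query point, is the gradient at that point.

Following~\cite{pa24}, a class $\F$ is \emph{upper-linearizable} with coefficient $\alpha$ if there are an action map $h$ and a surrogate gradient $\g$ such that
\begin{equation}\label{eq:lin}
\alpha f(y)-f(h(x))\le\ip{\g(f,x)}{y-x}
\end{equation}
for all $f\in\F$ and $x,y\in\K$. We absorb the scaling constant of~\cite{pa24} into $\g$.

\section{Up-Concave Functions and DR-Envelopes}\label{sec:class}

A $C^1$ function $f:[0,1]^d\to\mathbb R$ is \emph{up-concave} if it is concave on every segment with a nonnegative direction. Equivalently,
\begin{equation}\label{eq:up}
f(y)\le f(z)+\ip{\nabla f(z)}{y-z}\qquad\text{whenever } y\ge z\text{ or }y\le z.
\end{equation}
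This is the curvature condition of~\cite{pa26} with $\gamma=1$ and constant $\theta$, without monotonicity. A $C^1$ function is \emph{DR-submodular} if $\nabla f(z)\ge\nabla f(y)$ whenever $z\le y$. For $C^2$ functions this says that all entries of the Hessian are nonpositive. DR-submodular functions are up-concave.

\begin{definition}
A $C^1$ function $f$ is a \emph{DR-envelope} if for every $z\in[0,1]^d$ there is a DR-submodular function $M$, called a \emph{support at $z$}, with $M\ge f$ on $[0,1]^d$, $M(z)=f(z)$ and $\nabla M(z)=\nabla f(z)$.
\end{definition}

We write $\Fup$ and $\Fenv$ for the nonnegative up-concave functions and the nonnegative DR-envelopes.

\paragraph{Relation to Existing Classes.}
Applying~\eqref{eq:up} to a support gives $\Fenv\subseteq\Fup$. Concave functions are supported by their tangent planes, and supports can be added. Hence sums of DR-submodular and concave functions~\cite{mitra} are DR-envelopes. So are smooth minima of DR-submodular functions, by the next lemma.

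\begin{lemma}\label{lem:compose}
If $N_1,\dots,N_m$ are DR-submodular and $\Phi:\mathbb R^m\to\mathbb R$ is $C^1$, concave and nondecreasing, then $\Phi(N_1,\dots,N_m)$ is a DR-envelope.
\end{lemma}
\begin{proof}
Replace $\Phi$ by its tangent plane at $(N_1(z),\dots,N_m(z))$. The result is a constant plus a nonnegative combination of the $N_i$, and it is a support at $z$.
\end{proof}

Composition with a linear map that has nonnegative entries and sends the cube into the cube preserves up-concavity, DR-submodularity and the envelope property. We use this to pass to three dimensions. For $v,y\in[0,1]^d$, let
\begin{equation}\label{eq:X}
X_{v,y}(a,l,b)=a\,vy+l\,v(\one-y)+b\,(\one-v)y,\qquad(a,l,b)\in[0,1]^3.
\end{equation}
This map takes values in $[0,1]^d$, and it satisfies $X_{v,y}(t,t,0)=tv$ and $X_{v,y}(1,0,1)=y$. If $y$ is the optimum and $tv$ the current point, then $a$ measures progress on their common part, $l$ measures the mistakes, and $b$ measures the part of $y$ that is missing.

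For $f\in\Fup$, $t\in(0,1]$ and $0\le z\le t\one$, take $v=z/t$. Concavity and nonnegativity of $l\mapsto f(X_{v,y}(1,l,1))$ give the standard inequality
\begin{equation}\label{eq:damage}
f\big(z+(\one-z)y\big)\ge(1-t)f(y),
\end{equation}
which is trivially true for $t=0$ as well.

\section{Up-Concave Functions are Upper-Linearizable Beyond $1/e$}

Our action maps do not depend on $\K$. We keep track of their coefficient, their largest coordinate and the budget they use.

\begin{definition}\label{def:map}
A map $h:[0,1]^d\to[0,1]^d$ is an \emph{$(\alpha,t,\beta)$-map} for $\F$ if the following hold for every $x\in[0,1]^d$.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item $h(x)\le t\one$ and $h(x)\le\beta x$.
\item There is a measure $\mu_x$ of mass at most $1$ on pairs $(w,\zeta)\in[0,1]^d\times[0,1]^d$ with $\zeta\le\max\{1,\beta\}x$, such that
\[
\g(f,x)=\int w\,\nabla f(\zeta)\,d\mu_x(w,\zeta)
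\]
satisfies~\eqref{eq:lin} for all $f\in\F$ and all $y\in[0,1]^d$.
\end{enumerate}
\end{definition}

If $\beta\le1$ and $x\in\K$, then the action and all the points $\zeta$ lie in $\K$. If $\beta>1$, they lie in $\K^\beta$.

\begin{theorem}\label{thm:lin}
There are explicit maps with the following parameters:
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item a $(0.3684,1,1)$-map for $\Fup$;
\item a $(0.3723,1,1)$-map for $\Fenv$;
\item a $(0.3765,1,1.3)$-map for $\Fenv$.
\end{enumerate}
\end{theorem}

Each map follows measured continuous greedy from a warm start. We first record the effect of following a path.

\begin{lemma}\label{lem:path}
Let $f\in\Fup$ and $x,y\in[0,1]^d$. Let $z:[0,S]\to[0,1]^d$ be $C^1$ and $w:[0,S]\to[0,1]^d$ continuous. Suppose that $Y=z+\dot z+w(y-x)$ satisfies $z\le Y\le\one$ on $[0,S]$. Then
\[
f(z(S))\ge e^{-S}f(z(0))+\int_0^Se^{s-S}f(Y(s))\,ds-\Big\langle\int_0^Se^{s-S}w(s)\nabla f(z(s))\,ds,\;y-x\Big\rangle .
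\]
\end{lemma}
\begin{proof}
By~\eqref{eq:up}, $f(Y)\le f(z)+\frac{d}{ds}f(z)+\ip{w\nabla f(z)}{y-x}$. Multiply by $e^{s-S}$ and integrate.
\end{proof}

\begin{lemma}[Continuation]\label{lem:cont}
Let $\F\subseteq\Fup$ and $S\ge0$. If $h_0$ is an $(\alpha,t,\beta)$-map for $\F$, then $h(x)=\one-(\one-h_0(x))e^{-Sx}$ is an
\[
\Big(e^{-S}\big(\alpha+(1-t)S\big),\;\;1-(1-t)e^{-S},\;\;\beta+S\Big)\text{-map for }\F.
\]
\end{lemma}
\begin{proof}
Let $z(s)=\one-(\one-h_0(x))e^{-sx}$ and $w=\one-z$. Then $\dot z=(\one-z)x$, so $Y=z+(\one-z)y$ in Lemma~\ref{lem:path}. We have $z(s)\le(\beta+s)x$ and $\one-z(s)\ge(1-t)e^{-s}\one$. By~\eqref{eq:damage}, $f(Y(s))\ge(1-t)e^{-s}f(y)$. Insert this, and~\eqref{eq:lin} for $h_0$, in Lemma~\ref{lem:path}. The resulting measure has mass at most $e^{-S}+(1-e^{-S})=1$.
\end{proof}

The zero map is a $(0,0,0)$-map, and continuing it for time $1$ recovers the known coefficient $1/e$. At the moment when the bound on its coordinates is $t$, this path has coefficient $-(1-t)\ln(1-t)$. The next two propositions give a larger coefficient for the same $t$, at the price of a little more budget.

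\begin{proposition}[Warm start for up-concave functions]\label{prop:start-up}
Let $t_\star=\frac12(1-e^{-1/3})$ and $\kappa_\star=\frac12(1-\frac43e^{-1/3})$. The class $\Fup$ has a
\[
\Big(t_\star-\big(\tfrac34-\tfrac{\ln2}{2}\big)\kappa_\star,\;\;t_\star,\;\;t_\star+2\kappa_\star\ln2\Big)\text{-map}.
\]
\end{proposition}
\begin{proof}
The idea is to look ahead along the measured greedy path, and to use the value found there to improve on~\eqref{eq:damage} near the origin.

\emph{A look-ahead point.}
Let $\bar z=\one-2^{-x}$ and $v=2\bar z\in[0,1]^d$. Continuing the zero map for time $\ln2$ gives a surrogate $\bar\g$ with
\begin{equation}\label{eq:ahead}
f(\bar z)\ge\tfrac{\ln2}{2}f(y)-\ip{\bar\g}{y-x}.
\end{equation}
The function $\xi\mapsto2(1-2^{-\xi})-\xi$ vanishes at $0$ and $1$, and its second derivative on $[0,1]$ is at most $-(\ln2)^2$. Also $v\le(2\ln2)x$. Hence
\begin{equation}\label{eq:vx}
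v-x\ge\tfrac{(\ln2)^2}{2}\,x(\one-x)\ge\tfrac{\ln2}{4}\,v(\one-x)\ge\tfrac16\,v(\one-x).
\end{equation}

\emph{A lower bound using that point.}
Let $\varphi=f\circ X_{v,y}$, which is nonnegative and up-concave. Concavity along the direction $(1,0,1)$ gives $\varphi(\frac12,0,\frac12)\ge\frac12f(y)$. Concavity in $a$ and then in $l$ gives $\varphi(\frac12,\frac12,1)\ge\frac14f(y)$. Since $\varphi(\frac12,\frac12,0)=f(\bar z)$, concavity in $b$ gives $\varphi(\frac12,\frac12,\frac12)\ge\frac12f(\bar z)+\frac18f(y)$. One more use of concavity in $l$ yields
\begin{equation}\label{eq:better}
\varphi(\tfrac12,t,\tfrac12)\ge\big(\tfrac12-\tfrac34t\big)f(y)+t\,f(\bar z)\qquad(0\le t\le\tfrac12).
\end{equation}

\emph{The path.}
For $s\in[0,\frac13]$, put
\[
t(s)=\tfrac12(1-e^{-s}),\qquad\kappa(s)=\tfrac12(1-e^{-s}-se^{-s}),\qquad z=tx+\kappa\,v(\one-x),\qquad w=\tfrac12\one-tv.
\]
Then $\dot t=\frac12-t$ and $\dot\kappa=t-\kappa$, so $z+\dot z=\frac12x+tv(\one-x)$. In the notation of Lemma~\ref{lem:path},
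\[
Y=\tfrac12y+tv(\one-y)=X_{v,y}(\tfrac12,t,\tfrac12).
\]
For $s>0$ we have $\kappa/t=1-s/(e^s-1)\le s/2\le\frac16$. Thus~\eqref{eq:vx} gives $z\le tv$. Also $Y-tv=wy\ge0$. So Lemma~\ref{lem:path} applies with $S=\frac13$.

The differential equations for $t$ and $\kappa$ give $\int_0^S\frac12e^{s-S}ds=t_\star$ and $\int_0^Se^{s-S}t(s)\,ds=\kappa_\star$. By~\eqref{eq:better},
\[
f(z(S))\ge\big(t_\star-\tfrac34\kappa_\star\big)f(y)+\kappa_\star f(\bar z)-\Big\langle\int_0^Se^{s-S}w\nabla f(z)\,ds,\;y-x\Big\rangle .
\]
Substituting~\eqref{eq:ahead} gives the claimed coefficient for $h(x)=z(S)$. The measure has mass at most $1-e^{-1/3}+\kappa_\star<1$. Finally, $z(s)\le t_\star\one$ and $z(s)\le(t_\star+2\kappa_\star\ln2)x\le x$ for all $s\le S$.
\end{proof}

\begin{proposition}[Warm start for envelopes]\label{prop:start-env}
For every $t\in(0,1)$, the class $\Fenv$ has a
\[
\Big(\frac{t(1-t)}{1-t+t^2},\;\;t,\;\;\frac{t}{(1-t)^2}\Big)\text{-map}.
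\]
\end{proposition}
\begin{proof}
Let $r=(1-t)^2$, $v=x/(x+r(\one-x))$ and $h(x)=z=tv$. Then $z\le t\one$, $z\le(t/r)x$ and $(\one-v)x=rv(\one-x)$. Let $M$ be a support of $f$ at $z$. The function $\varphi=M\circ X_{v,y}$ is nonnegative and DR-submodular, and $\varphi(1,0,1)\ge f(y)$. Inequality~\eqref{eq:up} for $M$ gives
\begin{align*}
U&:=\varphi(t,t,1)\le f(z)+\ip{\nabla f(z)}{(\one-v)y},\\
V&:=\varphi(t,0,0)\le f(z)-t\ip{\nabla f(z)}{v(\one-y)}.
\end{align*}
Diminishing returns, followed by concavity and nonnegativity in $a$, give
\[
\varphi(1,0,1)-\varphi(t,0,1)\le\varphi(1,0,0)-\varphi(t,0,0)\le\tfrac{1-t}{t}V.
\]
Concavity and nonnegativity in $l$ give $(1-t)\varphi(t,0,1)\le U$. Therefore
\[
(1-t)f(y)\le U+\tfrac rtV\le\tfrac{1-t+t^2}{t}f(z)+\ip{\nabla f(z)}{(\one-v)y-rv(\one-y)}.
\]
By the choice of $v$, the last vector equals $w(y-x)$, where $w=\one-v+rv\in[0,1]^d$. Multiply by $t/(1-t+t^2)\le1$, and let $\mu_x$ put this mass on $(w,z)$.
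\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lin}]
We apply Lemma~\ref{lem:cont} to a warm start.

(a) The parameters in Proposition~\ref{prop:start-up} are $0.132732\ldots$, $0.141734\ldots$ and $0.17266\ldots$. With $S=0.827$, the budget is below $1$ and the coefficient is $0.36848\ldots$.

(b) Use Proposition~\ref{prop:start-env} with $t=\frac15$, and take $S=\frac{11}{16}$. The budget is $1$ and the coefficient is $\frac45e^{-11/16}(\frac5{21}+\frac{11}{16})=0.37233\ldots$.

(c) Use $t=0.32$ and $S=0.59$. The budget is $1.282\ldots$ and the coefficient is $0.37656\ldots$.
\end{proof}

\section{Main Algorithm}

We use the reduction of~\cite{pa24}, with online gradient ascent as the linear learner. Fix an $(\alpha,1,\beta)$-map $h$ with $\beta\ge1$, a point $x_1\in\K$ and a number $D\ge\operatorname{diam}\K$. Round $j$ proceeds as follows.
\begin{enumerate}[itemsep=0pt]
\item Play $h(x_j)$.
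\item Draw $(w,\zeta)$ from $\mu_{x_j}$, query a stochastic gradient $o_j$ of $f_j$ at $\zeta$, and set $g_j=wo_j$. With the probability left over by $\mu_{x_j}$, set $g_j=0$ instead.
\item Let $x_{j+1}$ be the projection of $x_j+\frac{D}{B\sqrt j}g_j$ onto $\K$.
\end{enumerate}

\begin{theorem}\label{thm:regret}
Let $(\F,\alpha,\beta)$ be $(\Fup,0.3684,1)$, $(\Fenv,0.3723,1)$ or $(\Fenv,0.3765,1.3)$. For functions in $\F$ with stochastic gradient oracles bounded by $B$, the algorithm plays and queries only in $\K^\beta$, and its $\alpha$-regret is at most $\frac32BD\sqrt T$. For a single function $f$, a uniformly chosen action $u$ satisfies $\mathbb Ef(u)\ge\alpha\max_\K f-\frac32BD/\sqrt T$.
\end{theorem}
\begin{proof}
We have $\|g_j\|\le B$, and the mean of $g_j$ given the history is $\g(f_j,x_j)$. By~\eqref{eq:lin}, the $\alpha$-regret against a fixed $y\in\K$ is at most $\mathbb E\sum_j\ip{g_j}{y-x_j}$. For online gradient ascent, this sum is at most $\frac32BD\sqrt T$ on every realization~\cite{zinkevich,hazan}. The offline statement is the case $f_j=f$.
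\end{proof}

\section{Up-Concave Functions with Cardinality Constraint Sets}\label{sec:hard}

Let $\K_m=\{x\in[0,1]^d:\|x\|_1\le m\}$. A query at any point of $[0,1]^d$ returns the exact value and gradient there. We count the output of an algorithm as one of its queries.

\begin{theorem}\label{thm:hard}
For every $\alpha>\alpha_0$ and $\beta\ge1$ there are constants $c,C>0$ with the following property. For all large $d$ there is an integer $m$ such that, for every randomized algorithm making at most $e^{cd}$ queries, there is a function $f\in\Fenv$ on $[0,1]^d$ satisfying:
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item $f\le C$, $\|\nabla f\|\le C/\sqrt d$, and $\nabla f$ is $(C/d)$-Lipschitz;
\item $\max_{\K_m}f\ge1$;
\item with probability at least $1-e^{-cd}$, every query in $\K_m^\beta$ has value at most $\alpha$.
\end{enumerate}
\end{theorem}

Since $\operatorname{diam}\K_m\le\sqrt d$, item (i) keeps the usual scale-invariant Lipschitz and smoothness parameters bounded by a constant.

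The instance has two blocks of coordinates. The optimum contains all of the first block except a small hidden set of harmful coordinates. It also contains a small hidden subset of the second block, which is much too large to be bought whole. An algorithm that cannot find these sets essentially chooses one number $t$, the average of the first block, and obtains a value $G(t)$. For each $t$ we build a separate DR-submodular function that has value at least $1$ at the optimum and reveals nothing to first order at level $t$. The instance is the lower envelope of these functions.

\paragraph{The Profile and Its Supports.}
The variables $a,l,b$ below play the same roles as in~\eqref{eq:X}.

\begin{lemma}\label{lem:profile}
There are a $C^2$ function $G:[0,1]\to[0,\alpha_0]$ and multi-affine polynomials $P_t(a,l,b)$, $t\in[0,1]$, with uniformly bounded coefficients, such that:
\begin{enumerate}[label=(\roman*),itemsep=0pt]
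\item $P_t\ge0$ on $[0,1]^3$, and $P_t(1,0,1)\ge1$;
\item all second derivatives of $P_t$ are nonpositive on $[0,1]^2\times[-1,1]$;
\item $P_t(t',t',0)\ge G(t')$ for all $t'\in[0,1]$, with equality at $t'=t$;
\item $\nabla P_t(t,t,0)=(G'(t),0,0)$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{The profile.}
Put
\[
k=\tfrac{27}{32},\qquad c_1=k+\tfrac1{4k}=\tfrac{985}{864},\qquad t_1=1-\tfrac1{2k}=\tfrac{11}{27},\qquad t_2=1-\alpha_0.
\]
Let $\tau(t)$ be the point of $[t_1,t_2]$ nearest to $t$. Define $G$ by
\[
G(0)=0,\qquad G'(0)=c_1,\qquad G''(t)=-\frac1{1-\tau(t)}.
\]
Then $G''\le-2k$ everywhere, and $G(t)=t(c_1-kt)$ on $[0,t_1]$. In particular $G'(t_1)=\frac{391}{864}$. On $[t_1,t_2]$ we have $G'(t)=G'(t_1)+\ln\frac{1-t}{1-t_1}$, so $G'(t_2)=0$ by the definition of $\alpha_0$.

The function $G(t)+(1-t)G'(t)-(1-t)$ vanishes at $t_1$, by the choice of $c_1$. Its derivative $(1-t)G''(t)+1$ is nonpositive before $t_1$, zero on $[t_1,t_2]$, and nonnegative after $t_2$. Hence
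\begin{equation}\label{eq:ode}
(1-t)\big(1-G'(t)\big)\le G(t)\qquad(0\le t\le1),
\end{equation}
with equality on $[t_1,t_2]$. It follows that $\max G=G(t_2)=\alpha_0$ and $G(1)=\alpha_0/2$. By concavity, $G\ge0$.

We also need
\begin{equation}\label{eq:cubic}
\psi(t):=(c_1-kt)(1-t+t^2)-(1-t)\ge0\qquad(0\le t\le t_1).
\end{equation}
Indeed, $\psi(t)=(c_1-1)-(c_1+k-1)t+(c_1+k)t^2-kt^3$ satisfies $\psi''\ge1.9$ on $[0,t_1]$, $\psi(0.31)>0.0005$ and $|\psi'(0.31)|<0.003$. So $\psi\ge0.0005-0.003^2/3.8>0$ on that interval.

\emph{The supports.}
Fix $t$ and write $g=G'(t)$. If $g\ge0$, so that $t\le t_2$, set
\[
k_t=\min\Big\{k,\frac g{1-t}\Big\},\qquad s=g+k_tt,\qquad\sigma=\min\{1,s\},\qquad T(a,l)=(1-l)(1-\sigma+\sigma a).
\]
If $g<0$, set $k_t=0$ and $T(a,l)=1-l+g(a-1)$. In both cases define
\begin{align*}
A(a,l)&=G(t)+g(a-t)-k_t(a-t)(l-t),\\
P_t(a,l,b)&=(1-b)A(a,l)+b\big(T(a,l)+G(t)-T(t,t)\big).
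\end{align*}
Property (iv) is immediate. Property (iii) follows from $G''\le-2k\le-2k_t$.

\emph{Property (ii).}
The pure second derivatives vanish. If $g<0$, then $\partial_{lb}P_t=-1$ and the other two mixed derivatives vanish. If $g\ge0$, then either $\sigma=s=k_t$, or $k_t=k<\sigma\le1$. In both cases $0\le\sigma-k_t\le k_t$. For $a,l\in[0,1]$ and $b\ge-1$ we get
\begin{align*}
\partial_{al}P_t&=-k_t-b(\sigma-k_t)\le0,\\
\partial_{ab}P_t&=(\sigma-s)(1-l)+(k_t-s)l\le0,\\
\partial_{lb}P_t&=k_t(a-t)-(1-\sigma+\sigma a)\le k_t(a-t)-a\le0.
\end{align*}

\emph{Property (i).}
By (iii), $A(0,0)\ge0$ and $A(1,1)\ge0$. Moreover $A(0,1)-A(0,0)=k_tt\ge0$ and $A(1,0)-A(1,1)=k_t(1-t)\ge0$. So $A\ge0$ on the square. Clearly $T\ge0$ on the square and $T(1,0)=1$. It remains to show that $T(t,t)\le G(t)$.

If $g<0$ or $k_t=g/(1-t)$, then $T(t,t)=(1-t)(1-g)$, and~\eqref{eq:ode} applies. Otherwise $g>k(1-t)$. This forces $t<t_1$, because $G'(t_1)<\frac12=k(1-t_1)$ and $G''\le-2k$. Hence $s=c_1-kt$ and $G(t)=ts$. If $s\ge1$, then $T(t,t)=t(1-t)\le ts$. If $s<1$, then
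\[
G(t)-T(t,t)=ts-(1-t)\big(1-s(1-t)\big)=\psi(t)\ge0
\]
by~\eqref{eq:cubic}.
\end{proof}

\paragraph{Hiding the Optimum.}
We add a fourth variable $r$ for the part of the second block that lies outside the optimum, and write $p=(a,l,r,b)$. The optimum corresponds to $p^*=(1,0,0,1)$. If each hidden set is a $\delta$ fraction of its block, the two block averages are
\[
\pi p=\big((1-\delta)a+\delta l,\;(1-\delta)r+\delta b\big).
\]
Let $\iota(t,u)=(t,t,u,u)$ and $\Pi=\iota\pi$. Thus $\pi\iota$ is the identity, and $\Pi p$ is the point with the same block averages as $p$ that treats hidden and ordinary coordinates alike.

The next lemma is proved in Appendix~\ref{apx:hide}. It turns the first-order identity in Lemma~\ref{lem:profile}(iv) into exact equality on a neighborhood.

\begin{lemma}\label{lem:hide}
There is an absolute constant $C_2$ such that, for every sufficiently small $\delta>0$, there are $\omega>0$ and a nonnegative DR-envelope $F$ on $[0,1]^4$ with Lipschitz gradient satisfying:
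\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item $F(p^*)\ge1$;
\item $F(\iota(t,u))\le\alpha_0+C_2\sqrt\delta+2u/\sqrt\delta$ for all $t,u\in[0,1]$;
\item $F(p)=F(\Pi p)$ whenever $\|p-\Pi p\|<\omega$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
\emph{The instance.}
Choose $\delta=1/q$, with $q\ge2$ an integer so large that Lemma~\ref{lem:hide} applies and
\[
\alpha_0+(C_2+4\beta)\sqrt\delta\le\alpha.
\]
Let $n=\lfloor d/(q+q^2)\rfloor$ and $m=2qn$. Fix disjoint blocks $I,J\subseteq\{1,\dots,d\}$ with $|I|=qn$ and $|J|=q^2n$. The remaining coordinates are ignored. Choose uniformly random subsets $I'\subset I$ and $J'\subset J$ with $|I'|=n$ and $|J'|=qn$. Write $\bar x_S$ for the average of $x$ over $S$, and put
\[
p(x)=\big(\bar x_{I\setminus I'},\;\bar x_{I'},\;\bar x_{J\setminus J'},\;\bar x_{J'}\big),\qquad f(x)=F(p(x)).
\]
The map $x\mapsto p(x)$ is linear, has nonnegative entries, and has operator norm at most $n^{-1/2}$. Hence $f\in\Fenv$, and item (i) holds. The indicator vector of $(I\setminus I')\cup J'$ lies in $\K_m$ and is mapped to $p^*$. This gives item (ii).

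\emph{A reference function.}
We have $\pi p(x)=(\bar x_I,\bar x_J)$. Therefore
\[
f_0(x):=F(\Pi p(x))=F(\iota(\bar x_I,\bar x_J))
\]
does not depend on $I'$ or $J'$. If $x\in\K_m^\beta$, then $\bar x_J\le2\beta\delta$, so $f_0(x)\le\alpha$ by Lemma~\ref{lem:hide}(ii).

\emph{Indistinguishability.}
Fix $x$. By Hoeffding's inequality for sampling without replacement~\cite{hoeffding}, both $|\bar x_{I'}-\bar x_I|$ and $|\bar x_{J'}-\bar x_J|$ are below $\omega/4$, except with probability at most $4e^{-n\omega^2/8}$. Since $\delta\le\frac12$, the same bounds then hold for $I\setminus I'$ and $J\setminus J'$. On this event $\|p(x)-\Pi p(x)\|<\omega$. By Lemma~\ref{lem:hide}(iii), $f$ and $f_0$ then agree on a neighborhood of $x$ in the cube, so they have the same value and gradient at $x$.

Run the algorithm on $f_0$. Its queries are independent of $I'$ and $J'$. By a union bound, except with probability at most $4e^{cd}e^{-n\omega^2/8}$, the oracle for $f$ gives the same answer to every one of them, and the run on $f$ is identical. For small enough $c$ and large $d$, this probability is at most $e^{-cd}$. Averaging over $I'$ and $J'$ gives one function for which item (iii) holds.
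\end{proof}

\section{Results for Other Settings}

The last proof gives agreement on a neighborhood of each query. Theorem~\ref{thm:hard} therefore holds for any oracle whose answer depends only on the germ of $f$ at the query point. It also limits online algorithms and upper-linearizations.

\begin{corollary}\label{cor:online}
Let $\alpha>\alpha_0$ and $\beta\ge1$. Consider functions in $\Fenv$ that satisfy Theorem~\ref{thm:hard}(i), with comparators in $\K_m$ and actions in $\K_m^\beta$.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item No online algorithm making $\operatorname{poly}(d,T)$ queries has $\alpha$-regret at most $\operatorname{poly}(d)\,T^{1-\nu}$ for a fixed $\nu>0$.
\item There is no upper-linearization with coefficient $\alpha$ whose surrogate has an unbiased estimator that uses $\operatorname{poly}(d)$ queries and has norm at most $\operatorname{poly}(d)$.
\end{enumerate}
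\end{corollary}
\begin{proof}
For (a), present the same function in every round, and count the actions as queries. Apply Theorem~\ref{thm:hard} with some $\alpha'\in(\alpha_0,\alpha)$, and with $T$ a large enough polynomial in $d$. The regret is at least $(\alpha-\alpha'-Ce^{-cd})T$, which exceeds the assumed bound. For (b), the proof of Theorem~\ref{thm:regret} would produce an algorithm that (a) excludes.
\end{proof}

\section{Conclusion}

For non-monotone maximization over down-closed convex sets, the optimal coefficient for up-concave functions lies between $0.3684$ and $0.3769$, both offline and online. It is strictly larger than $1/e$ and strictly smaller than the coefficient for DR-submodular functions. The loss already occurs for smooth minima of DR-submodular functions, when only the minimum can be queried. The exact constants remain open. So does the question of whether up-concave functions on the unconstrained cube admit the coefficient $1/2$, since our hard instances use the budget to keep the second block small.

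\appendix

\section{Related Work}\label{apx:related}

\paragraph{Up-concave maximization.}
Wilder~\cite{wilder-eq,wilder-risk} used up-concavity for robust and risk-sensitive objectives. Mitra et al.~\cite{mitra} studied sums of DR-submodular and concave functions, and Lee et al.~\cite{lee} treated non-smooth and robust objectives. The reduction to linear optimization in Theorem~\ref{thm:regret} is due to Pedramfar and Aggarwal~\cite{pa24}.

\paragraph{Non-monotone DR-submodular maximization.}
Measured continuous greedy is due to Feldman, Naor and Schwartz~\cite{fns}, and its continuous analysis, including~\eqref{eq:damage}, appears in~\cite{bian}. For submodular objectives the coefficient was raised to $0.372$~\cite{en}, $0.385$~\cite{bf19} and $0.401$~\cite{bf24}. The last of these results holds for smooth DR-submodular functions on down-closed sets, which is all that our separation needs. Chen et al.~\cite{clsz} report a more recent coefficient of $4/9$ due to Aggarwal, and the preprint~\cite{threshold} addresses the exact DR-submodular threshold. Online coefficients above $1/e$ for DR-submodular functions appear in~\cite{al-online,al-geometry}. None of our proofs uses these recent results.

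\paragraph{Warm starts.}
The exponential action map in Lemma~\ref{lem:cont}, started from zero, is the $1/e$ upper-linearization of~\cite{lpa}. Optimizing inside a truncated cube, as in Proposition~\ref{prop:start-env}, goes back to the fractional local search of~\cite{vondrak,ogv,cvz}. Ene and Nguyen~\cite{en} combined a phase in a truncated cube with measured greedy. Their constant also rounds to $0.372$, but their guarantee is for submodular objectives. Proposition~\ref{prop:start-env} needs diminishing returns only for one support at one point. Proposition~\ref{prop:start-up} does not need them at all.

\paragraph{Hardness.}
Hiding the optimum by random partitions, and smoothing so that balanced queries reveal nothing, follows Vondr\'ak's symmetry-gap method~\cite{vondrak}. The logarithmic cutoff and the concave correction in Appendix~\ref{apx:hide} are adapted from it. That method gave the bounds $0.478$~\cite{ogv} and $8/17$~\cite{fk}, and a slightly smaller bound in~\cite{al-geometry}. The new ingredients here are the use of a different DR-submodular function at each balanced point, and the explicit family in Lemma~\ref{lem:profile}.

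\section{Proof of Lemma~\ref{lem:hide}}\label{apx:hide}

\begin{proof}
\emph{Supports in four variables.}
Let $E_t(t')=\partial_bP_t(t',t',0)$. By Lemma~\ref{lem:profile}(iv), $E_t(t)=0$. Choose an absolute constant $C_0\ge1$ that bounds $|G'|$, $|\partial_bP_t|$ on the cube, and the Lipschitz constant of every $E_t$ on $[0,1]$. Put
\[
\Lambda=\delta^{-1/2},\qquad\varepsilon=C_0^2/\Lambda,
\]
and take $\delta\le\frac12$ small enough that $\Lambda\ge4C_0$. Then $\varepsilon\le\Lambda$ and $C_0\delta\le\varepsilon/4$. On $[0,1]^2$ define
\[
R(t,u)=\varepsilon(2-t^2)+\Lambda u(2-u),\qquad\Gamma(t,u)=G(t)+R(t,u).
\]
For $z=(t,u)\in[0,1]^2$ and $p=(a,l,r,b)$, let
\[
M_z(p)=P_t(a,l,b-u)+\delta G'(t)(l-a)+R(z)+\ip{\nabla R(z)}{\pi p-z}.
\]
These polynomials are DR-submodular on $[0,1]^4$ by Lemma~\ref{lem:profile}(ii), and their coefficients are bounded uniformly in $z$. We verify three more properties.

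First, the tangent plane of $R$ at $z$ is at least $\varepsilon+\Lambda u^2$ on $[0,1]^2$. Also $P_t(a,l,b-u)\ge P_t(a,l,b)-C_0u$ and $\Lambda u^2-C_0u\ge-\varepsilon/4$. Hence $M_z(p)\ge P_t(a,l,b)+\varepsilon/2$, and
\begin{equation}\label{eq:H1}
M_z\ge\varepsilon/2\ \text{ on }[0,1]^4,\qquad M_z(p^*)\ge1+\varepsilon/2.
\end{equation}

Second, let $z'=(t',u')$. Then $P_t(t',t',u'-u)=P_t(t',t',0)+(u'-u)E_t(t')$. By Lemma~\ref{lem:profile}(iii),
\[
M_z(\iota z')-\Gamma(z')\ge\varepsilon(t'-t)^2+\Lambda(u'-u)^2-C_0|t'-t|\,|u'-u|.
\]
Since $C_0^2=\varepsilon\Lambda$ and $\varepsilon\le\Lambda$, we obtain
\begin{equation}\label{eq:H2}
M_z(\iota z')\ge\Gamma(z')+\tfrac\varepsilon2\|z'-z\|^2,\qquad M_z(\iota z)=\Gamma(z).
\end{equation}

Third, Lemma~\ref{lem:profile}(iv) gives
\begin{equation}\label{eq:H3}
\nabla M_z(\iota z)=\pi^\top\big((G'(t),0)+\nabla R(z)\big).
\end{equation}

From now on $\delta$ is fixed. Constants denoted by $C$ may depend on $\delta$, but not on $z$ or on the parameter $\eta$ introduced next.

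\emph{Flattening each support near its base point.}
Let $\Delta_z=M_z-M_z\circ\Pi$. This function vanishes on the image of $\iota$. By~\eqref{eq:H3} and $\pi\Pi=\pi$, its gradient vanishes at $\iota z$. Writing $\varrho=\|p-\iota z\|$, we therefore have
\[
|\Delta_z(p)|\le C\varrho^2,\qquad\|\nabla\Delta_z(p)\|\le C\varrho.
\]
Fix a smooth function $\chi_0:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. For $\eta\in(0,1)$ set
\[
\chi_z(p)=\chi_0\big(\eta\ln(\eta/\varrho)\big),\qquad\chi_z(\iota z)=1,\qquad\rho=\eta e^{-1/\eta}.
\]
Then $\chi_z$ is smooth, equals $1$ for $\varrho\le\rho$, and vanishes for $\varrho\ge\eta$. Its first and second derivatives are bounded by $C\eta/\varrho$ and $C\eta/\varrho^2$ respectively.

The Hessian of $M_z-\chi_z\Delta_z$ equals
\[
(1-\chi_z)\nabla^2M_z+\chi_z\nabla^2(M_z\circ\Pi)-\nabla\chi_z\nabla\Delta_z^\top-\nabla\Delta_z\nabla\chi_z^\top-\Delta_z\nabla^2\chi_z.
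\]
The first two matrices are entrywise nonpositive, and the entries of the other three are at most $C\eta$ in absolute value. Let $Q(t,u)=1-(t+u)^2/4$, which lies in $[0,1]$ on the square. Every entry of the Hessian of $Q\circ\pi$ is at most $-\delta^2/2$. So, for a large enough constant $C_1$ independent of $\eta$ and $z$,
\[
N_z:=M_z-\chi_z\Delta_z+C_1\eta\,Q\circ\pi
\]
is DR-submodular. Since $|\chi_z\Delta_z|\le C\eta^2$, we can fix $\eta$ so small that $C_1\eta\le\varepsilon$ and, by~\eqref{eq:H1},
\begin{equation}\label{eq:N1}
N_z\ge0\ \text{ on }[0,1]^4,\qquad N_z(p^*)\ge1.
\end{equation}
Put $\widetilde\Gamma=\Gamma+C_1\eta Q$. Because $\Delta_z$ vanishes on the image of $\iota$, \eqref{eq:H2} gives
\begin{equation}\label{eq:N2}
N_z(\iota z')\ge\widetilde\Gamma(z')+\tfrac\varepsilon2\|z'-z\|^2,\qquad N_z(\iota z)=\widetilde\Gamma(z).
\end{equation}
On the ball $\|p-\iota z\|\le\rho$, the value $N_z(p)=M_z(\Pi p)+C_1\eta Q(\pi p)$ depends only on $\pi p$. Let $L\ge1$ be a common Lipschitz constant for $\widetilde\Gamma$ and all the $N_z$.

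\emph{A smooth minimum.}
Choose $\omega>0$ such that
\[
\omega\le\rho/2,\qquad 8L\omega<\varepsilon\rho^2/32,\qquad 4L\omega\le\varepsilon.
\]
Let $Z\subset[0,1]^2$ be a finite set that has a point within distance $\omega$ of every point of the square. Define
\[
F(p)=\min_{\lambda}\Big\{\sum_{z\in Z}\lambda_zN_z(p)+\omega\|\lambda\|^2\Big\},
\]
where $\lambda$ ranges over probability vectors on $Z$. The minimizer is the Euclidean projection of $-(N_z(p))_{z\in Z}/(2\omega)$ onto the simplex, so it is unique and Lipschitz. As a function of the vector $(N_z(p))_{z\in Z}$, the minimum is concave and nondecreasing, and its gradient is this minimizer. By Lemma~\ref{lem:compose}, $F$ is a DR-envelope, and its gradient is Lipschitz.

We have
\[
\min_{z\in Z}N_z\le F\le\min_{z\in Z}N_z+\omega.
\]
Together with~\eqref{eq:N1}, this gives $F\ge0$ and item (i). The optimality conditions for $\lambda$ also give
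\begin{equation}\label{eq:active}
\lambda_z>0\quad\Longrightarrow\quad N_z(p)\le\min_{z''\in Z}N_{z''}(p)+2\omega.
\end{equation}

\emph{Item (ii).}
Given $z'=(t,u)$, choose $z_0\in Z$ within distance $\omega$ of $z'$. Since $\|\iota z'-\iota z_0\|\le\sqrt2\,\omega$, \eqref{eq:N2} gives
\begin{equation}\label{eq:near}
N_{z_0}(\iota z')\le\widetilde\Gamma(z')+3L\omega.
\end{equation}
Hence
\[
F(\iota z')\le\widetilde\Gamma(z')+4L\omega\le\Gamma(z')+2\varepsilon\le\alpha_0+4\varepsilon+2\Lambda u.
\]
This is item (ii) with $C_2=4C_0^2$.

\emph{Item (iii).}
Suppose that $\|p-\Pi p\|<\omega$, and let $z'=\pi p$. By~\eqref{eq:near},
\[
\min_{z\in Z}N_z(p)\le\widetilde\Gamma(z')+4L\omega.
\]
If $\|z-z'\|>\rho/4$, then~\eqref{eq:N2} gives
\[
N_z(p)\ge\widetilde\Gamma(z')+\varepsilon\rho^2/32-L\omega>\widetilde\Gamma(z')+7L\omega.
\]
By~\eqref{eq:active}, the minimizer at $p$ is supported on $Z'=\{z\in Z:\|z-z'\|\le\rho/4\}$. The same argument applies at $\Pi p$, with the same set $Z'$. For $z\in Z'$, both $p$ and $\Pi p$ lie within distance $\omega+\sqrt2\rho/4\le\rho$ of $\iota z$, so $N_z(p)=N_z(\Pi p)$. Thus $F(p)$ and $F(\Pi p)$ are minima of the same function over the probability vectors on $Z'$, and they are equal.
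\end{proof}

\end{document}
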